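# Maximising Entropy Causally: A Characterisation and an Impossibility Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who knows which variables cause which can maximise entropy all at once, or sequentially, causes first. The second method was introduced to meet an objection of Pearl's. We ask what other methods are possible.

We consider all rules that select one probability function on a finite domain, given linear constraints, a positive prior and a causal order. We impose four principles: inertia, renaming, obstinacy and independence. On layered causal orders, which include the total orders, exactly two such rules are continuous in the constraint values. They are ordinary and sequential cross entropy minimisation. On certain evidence the first is conditionalisation and the second, for a prior satisfying the causal Markov condition, is Pearl's intervention.

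Even without continuity, a rule that obeys the principles and gives Pearl's answer in a single two-variable example must be sequential on every layered order. But no rule that obeys the principles can give that answer if it is also defined on an order that is not layered.

## 1 Introduction

One of the strongest arguments for the maximum entropy principle is that it has no rivals: a short list of plausible conditions on inference is satisfied by entropy maximisation and by nothing else ([Shore & Johnson 1980], [Paris & Vencovská 1990]). This argument takes no account of causal knowledge, and it is over causal knowledge that the principle was challenged in [Pearl 1988].

Suppose that $A$ and $B$ are binary, that $A$ causes $B$, and that an agent knows only

$$p(b|a)=1/2,\qquad p(b|\neg a)=1/10. \tag{1}$$

Before she heard of $B$, her degree of belief in $a$ was $1/2$. Pearl's point is that learning how an unobserved effect would respond should not change this. Yet maximising entropy gives $p(a)\approx 0.59$.

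[Williamson 2002] replies with irrelevance conditions, and derives from them a method that maximises entropy sequentially along the causal order. Sequential methods are also proposed in [Lukasiewicz 2000] and [Sun et al. 2006], and defended in [Janzing 2021]. Two questions remain. Is sequential maximisation one repair among many, or is it as inevitable as the principle it replaces? And can it be extended to arbitrary constraints on arbitrary causal graphs, where there is no preferred sequence?

This paper answers both questions for rules that satisfy the four principles of §2, which we call *admissible*. An order is *layered* if its variables fall into successive groups, the causes of a variable being just the members of earlier groups. Domains are finite, constraints are linear and priors are positive.

1. On layered orders there are exactly two admissible rules that are continuous in the constraint values: the ordinary rule and the sequential rule (Theorem 5.3).
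2. Continuous or not, an admissible rule can give only three answers to example (1), namely $0.59\ldots$, $1/2$ and $1$. If it answers $1/2$, it is the sequential rule on every layered order, for all constraints and priors (Theorems 5.1 and 5.3).
3. No admissible rule that is also defined on a non-layered order answers $1/2$ (Theorem 7.1).

We do not assume that a rule optimises anything. The idea of the proof is to apply the rule to many independent copies of a problem. If its answer leaves too much room for improvement, the copies can be renamed, causes first, so that the answer changes while the constraints still hold. The principles forbid this.

In §3 we meet three admissible rules. In §4 we show that every admissible rule attaches weights to the layers, and in §5 we determine the weights and the rules. Irrelevance and intervention are derived in §6, and general causal orders are treated in §7.

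## 2 Framework and Notation

A *causal domain* is a finite set $V$ of variables, each with finitely many values (possibly just one), together with a strict partial order $<$. We read $A<B$ as saying that $A$ is a direct or indirect cause of $B$. Subsets of $V$ carry the induced order. As in [Williamson 2002], $v@V$ means that $v$ is an assignment to $V$, $\mathbb P$ is the set of probability functions on the domain, and $p_{\restriction U}$ is the marginal of $p$ on $U$.

The domain is *layered* if it has a partition $V_1,\ldots,V_l$ such that $A<B$ just when $A$ lies in an earlier layer than $B$. Total orders are layered, as are the empty order and the order in which two unrelated causes have a common effect. An order fails to be layered just when it contains three variables with

$$A<B,\qquad C\text{ unrelated to both }A\text{ and }B. \tag{2}$$

Indeed, the absence of this pattern says that being unrelated or equal is an equivalence relation, and its classes are then the layers.

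Quantitative knowledge consists of finitely many consistent linear equations and weak inequalities with real coefficients. We read $p(s|t)=c$ as $p(st)=c\,p(t)$. Such knowledge determines a non-empty polytope $\mathbb C\subseteq\mathbb P$. A probability function is *positive* if it is nowhere zero, and $\mathbb C$ is *regular* if it contains a positive function. Given $\mathbb C$ and $\mathbb D$ on disjoint sets of variables, $\mathbb C\otimes\mathbb D$ is the set of *all* joint functions whose two marginals lie in $\mathbb C$ and $\mathbb D$.

A *rule* $N$ takes a causal domain, a polytope $\mathbb C$ and a positive prior $\pi$, and selects a function $N(\mathbb C,\pi)\in\mathbb C$. It is defined on all domains whose orders belong to some collection of isomorphism types. This collection contains the layered orders and is closed under taking suborders.

A rule is *admissible* if it satisfies the following principles.

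**Inertia** $N(\mathbb P,\pi)=\pi$.

**Renaming** $N(\sigma\mathbb C,\sigma\pi)=\sigma N(\mathbb C,\pi)$ whenever $\sigma$ does one of the following:

- (a) it relabels variables and their values, preserving the order;
- (b) it merges variables that have the same causes and the same effects into one compound variable;
- (c) it permutes the values of one variable, in a way that may depend on the values of its causes.

**Obstinacy** If $N(\mathbb C,\pi)\in\mathbb D\subseteq\mathbb C$ then $N(\mathbb D,\pi)=N(\mathbb C,\pi)$.

**Independence** However $V$ is split into two parts,
$$N(\mathbb C_1\otimes\mathbb C_2,\ \pi_1\otimes\pi_2)=N(\mathbb C_1,\pi_1)\otimes N(\mathbb C_2,\pi_2).$$

The last three are adapted from [Paris & Vencovská 1990]. Their renaming principle allows every permutation of the assignments. Ours is weaker, since it never lets a cause be redescribed in terms of its effect, and this leaves room for the causal order to matter. Independence says that parts of the domain linked neither by the prior nor by a constraint may be handled separately. Note that it applies even when there are causal relations between the parts.

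One further principle will be assumed only where it is mentioned.

**Continuity** For a fixed domain, prior and linear forms $f_1,\ldots,f_m$, the function selected under the constraints $f_k(p)\ge c_k$ depends continuously on $(c_1,\ldots,c_m)$, on the set where these constraints are consistent.

Entropy maximisation proper concerns uniform priors. Everything below also holds for rules that are defined *only* for uniform priors, because if the priors we start from are uniform, so are all those that we construct.

## 3 Three Rules

On a layered domain, write $v_i$ for the part of $v$ in layer $i$, and $v_{<i},v_{\le i}$ for its initial parts. Write $p_{\le i}$ for the marginal on the first $i$ layers. Put

$$h_i(p)=-\sum_v p(v)\log p(v_i|v_{<i}),\qquad d_i(p)=-h_i(p)-\sum_v p(v)\log\pi(v_i|v_{<i}).$$

Thus $d_i(p)$ measures how far $p$ alters the prior mechanism for layer $i$. Each $d_i$ is continuous, non-negative and convex. Their sum is the cross entropy
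$$d(p,\pi)=\sum_vp(v)\log\frac{p(v)}{\pi(v)},$$
which is strictly convex. Let $D(p)=(d_1(p),\ldots,d_l(p))$.

- The *ordinary rule* $M$ minimises $d(p,\pi)$ over $\mathbb C$.
- The *sequential rule* $S$ minimises $d_1$, then $d_2$ among the minimisers of $d_1$, and so on.
- The *reverse rule* $R$ minimises $d_l$, then $d_{l-1}$, and so on.

Equivalently, stage $i$ of $S$ finds the unique marginal $p_{\le i}$ that minimises $d(p_{\le i},\pi_{\le i})$, among members of $\mathbb C$ with the earlier marginal already chosen. For a uniform prior, $M$ is entropy maximisation and $S$ is sequential entropy maximisation.

In example (1), with a uniform prior and $\eta$ the binary entropy function, the three rules give $p(a)$ the respective values

$$\frac{2}{2+e^{\eta(1/10)}}\approx0.59,\qquad \frac12,\qquad 1.$$

**Proposition 3.1** On layered domains, $M$, $S$ and $R$ are admissible rules. Moreover $M$ and $S$ satisfy Continuity.

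**Proof:** Each rule minimises $D(p)$ in an ordering of vectors that respects addition. In each ordering a vector is improved by lowering some coordinates and raising none. The minimiser is unique: for $M$ this is strict convexity, and for $S$ and $R$ the midpoint of two distinct minimisers would have no larger coordinate and a strictly smaller sum.

Inertia and Obstinacy are immediate, and the permitted renamings preserve every $d_i$.

For Independence, let $r$ have marginals $r_1,r_2$ on the two parts. Conditional entropy is subadditive and is reduced by further conditioning. So for a product prior $D(r)\ge D(r_1)+D(r_2)$ in every coordinate, with equality if $r=r_1\otimes r_2$. (A layer that misses one part contributes zero for that part.) Hence the product of the two minimisers is the minimiser.

By [Hoffman 1952], a polytope defined by fixed linear forms varies continuously in the Hausdorff metric with the right-hand sides, as long as it is non-empty. So does its image under marginalisation, and so therefore does the unique minimiser of a continuous function on that image. This gives Continuity for $M$. For $S$, use induction on the stages: fixing the earlier marginal just adds linear equations whose right-hand sides vary continuously. ■

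## 4 From Principles to Weights

In this section and the next, $N$ is an admissible rule and domains are layered.

By Renaming (b) we may merge each layer into one variable, obtaining a *chain* $A_1<\cdots<A_l$. The partial assignments $v_{\le i}$ form a rooted tree whose leaves are the full assignments. Every automorphism of this tree is a composition of renamings of kind (c), performed from the last variable to the first. So $N$ commutes with all these automorphisms.

Several chains of length $l$ can be *stacked*, by placing their $i$-th variables together in layer $i$. After merging, a stack is again a chain. If each component has its own prior and constraints, then by Independence $N$ selects the product of its separate selections. Independence also allows us to pad a shorter chain with one-valued variables, without changing what is selected.

Given a chain with prior $\pi$, an *exchange* is an automorphism $\sigma$ of the tree of a stack of $n$ copies of the chain, for some $n$, such that
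$$\sigma^2=\mathrm{id},\qquad \sigma\pi^{\otimes n}=\pi^{\otimes n}.$$
Its *displacement* at $p$ is the average of the $n$ marginals of $\sigma p^{\otimes n}$, minus $p$. The identity has displacement zero. If $\delta$ is a convex combination of displacements at $p$, then $p+\delta$ is a probability function.

**Lemma 4.1** Let $p=N(\mathbb C,\pi)$ and let $\delta$ be a convex combination of displacements at $p$. If $p+\delta\in\mathbb C$ then $\delta=0$.

**Proof:** Let the exchanges be $\sigma_1,\ldots,\sigma_s$, with weights $\lambda_1,\ldots,\lambda_s$. Repeating an exchange on disjoint blocks of copies preserves its displacement, so we may assume that they all use the same $n$.

Stack $n$ copies of the chain, each constrained by $\mathbb C$. Add to the first layer a variable $W$ with uniform prior and values $(k,c)$, where $1\le k\le s$ and $c\in\mathbb Z_n$. Constrain the value $(k,c)$ to have probability $\lambda_k/n$. Call the resulting polytope $\tilde{\mathbb C}$. By Independence, $N$ selects the product $\tilde p$ of $p^{\otimes n}$ with this distribution of $W$.

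Let $\sigma$ fix $W$ and, when $W=(k,c)$, apply $\sigma_k$ conjugated by the cyclic shift of the copies through $c$ places. This is a tree automorphism, it preserves the prior, and $\sigma^2=\mathrm{id}$. Under $\sigma\tilde p$ every copy has marginal $p+\delta$ and $W$ has its old distribution. Hence $\sigma\tilde p\in\tilde{\mathbb C}$.

The polytope $\tilde{\mathbb C}\cap\sigma\tilde{\mathbb C}$ therefore contains $\tilde p$, and by Obstinacy $N$ selects $\tilde p$ from it. This polytope is invariant under $\sigma$, so Renaming gives $\sigma\tilde p=\tilde p$. Comparing marginals, $\delta=0$. ■

We now construct exchanges that move $p$ to any positive function that is closer to the prior in every layer.

**Lemma 4.2** Let $p=N(\mathbb C,\pi)$. There is no positive $q\in\mathbb C$ with $d_i(q)<d_i(p)$ for all $i$.

**Proof:** Suppose there is. Choose finitely many positive rational functions $r$, each with $d_i(r)<d_i(p)$ for all $i$, whose convex hull contains $q$ in its interior relative to $\mathbb P$.

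For such an $r$ and an integer $L$, put $\pi'=\pi+(p-r)/L$. Differentiating $h_i$ at $\pi$ shows that, as $L\to\infty$,
$$L\big(h_i(\pi')-h_i(\pi)\big)\longrightarrow-\sum_v\big(p(v)-r(v)\big)\log\pi(v_i|v_{<i}).$$
Adding $h_i(r)-h_i(p)$ to this limit gives $d_i(p)-d_i(r)$, which is positive. So we can fix $L$ such that, for each of our functions $r$, the function $\pi'$ is positive and

$$h_i(r)+Lh_i(\pi')>h_i(p)+Lh_i(\pi)\qquad(i=1,\ldots,l). \tag{3}$$

Stack a *main* copy of the chain, constrained by $\mathbb C$, with $L$ unconstrained *spare* copies, all with prior $\pi$. By Inertia and Independence, $N$ selects $\hat p=p\otimes\pi^{\otimes L}$. For each $r$ we shall construct exchanges whose displacements at $\hat p$ have main marginal tending to $r-p$.

Take $n$ copies of this stack, where $nr$ is integral. A node of depth $i$ in their tree is an array with $i$ columns, $n$ main rows and $nL$ spare rows. Its *type* records how many rows, main and spare together, equal each partial assignment. Any automorphism that preserves types preserves the prior.

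Call a leaf *typical* if the empirical distributions of its main and spare rows are within $\gamma$ of $p$ and $\pi$ respectively, in $\ell_1$ distance. Call its ancestors typical too. For fixed $\gamma>0$, the typical leaves have probability tending to $1$ under $\hat p^{\otimes n}$.

We use a standard count ([Csiszár & Körner 2011], Chapter 2). Suppose $m$ rows of length $i-1$ are given. If they can be extended by one column so as to have empirical distribution $s$, then the number of ways of doing so is $\exp(mh_i(s)+O(\log m))$. Also, there are only polynomially many empirical distributions.

*Claim.* For small $\gamma$ and large $n$, the tree of typical nodes embeds into the whole tree so that types are preserved and the main rows of each image of depth $i$ have empirical distribution $r_{\le i}$.

Send the root to itself. Suppose a typical node $x$ of depth $i-1$ has been sent to $x'$, and let $t$ be the type of a typical child of $x$. Then $t-nr_{\le i}=nLs$, where $s$ is within $2\gamma$ of $\pi'_{\le i}$. For small $\gamma$ these counts are positive integers. They extend the spare counts of $x'$, because $x$ and $x'$ have the same type. So $x'$ has
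$$\exp\big(n[h_i(r)+Lh_i(s)]+O(\log n)\big)$$
children of type $t$ with main distribution $r_{\le i}$. On the other hand $x$ has at most
$$\exp\big(n[h_i(p)+Lh_i(\pi)+\epsilon(\gamma)]+O(\log n)\big)$$
typical children, where $\epsilon(\gamma)\to0$ as $\gamma\to0$. By (3) and continuity of $h_i$, the first number is the larger for small $\gamma$ and large $n$. We can therefore extend the embedding injectively, one type at a time. This proves the claim.

Two nodes of the same type have equally many children of each type. So, working downwards, the embedding extends to a type-preserving isomorphism from the full subtree below each typical node of depth one to the full subtree below its image.

Since $d_1(r)\ne d_1(p)$, we have $r_{\le1}\ne p_{\le1}$. Thus for small $\gamma$ no image of depth one is itself typical. The isomorphisms, their inverses, and the identity elsewhere together define an exchange. It sends each typical leaf to a leaf whose main rows have distribution $r$. So the main marginal of its displacement tends to $r-p$.

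For large $n$, the vector $q-p$ still lies in the convex hull of these main marginals. Hence some convex combination $\delta$ of displacements gives $\hat p+\delta$ the main marginal $q$. This function satisfies the constraints and $\delta\ne0$, contrary to Lemma 4.1. ■

**Theorem 4.3** For each $l$ there are weights $w_1,\ldots,w_l\ge0$, not all zero, with the following property. On every domain with $l$ layers, for every prior $\pi$ and every regular $\mathbb C$, the function $N(\mathbb C,\pi)$ minimises $\sum_iw_id_i$ over $\mathbb C$.

**Proof:** Let $X\subseteq\mathbb R^l$ consist of the vectors $D(q)-D(N(\mathbb C,\pi))$, over all chains of length $l$, all $\pi$, all $\mathbb C$ and all positive $q\in\mathbb C$. Stacking two problems shows that $X$ is closed under addition. By Lemma 4.2, $X$ misses the open negative orthant.

The convex hull of $X$ misses that orthant too. Otherwise some rational convex combination would lie in it, and a positive integer multiple of that combination would lie in $X$.

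A separating hyperplane now gives a non-zero $w\ge0$ with $w\cdot x\ge0$ on $X$. Since the positive members of a regular polytope are dense in it, the theorem follows. ■

For $l=1$ this already says that, in the absence of causal relations, $N$ is the ordinary rule on regular polytopes.

## 5 From Weights to Sequential Maximisation

The weights can be read off from one small problem. Take binary variables $A<B$, the uniform prior, and the regular polytope

$$\mathbb E=\{p:\ p(a)+p(b)=1/2\}.$$

Each variable would have probability $1/2$ if left alone, so they must share a shortfall. Let $x_N$ be the probability that $N$ gives to $a$.

**Theorem 5.1** Every admissible rule $N$ falls under exactly one of the following cases. In each case the conclusion holds for all layered domains, all priors and all regular $\mathbb C$.

- (i) $x_N=1/4$, and $N(\mathbb C,\pi)=M(\mathbb C,\pi)$.
- (ii) $x_N=1/2$, and $N(\mathbb C,\pi)$ minimises $d_1$ over $\mathbb C$.
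- (iii) $x_N=0$, and $N(\mathbb C,\pi)$ minimises $d_l$ over $\mathbb C$, where $l$ is the number of layers.

In example (1), with a uniform prior, the three cases give $p(a)=0.59\ldots$, $1/2$ and $1$ respectively.

**Proof:** The case of one layer is covered by Theorem 4.3. Let $w$ be a vector of weights for $l\ge2$ layers. Place $A$ and $B$ in layers $i<j$ and fill the other layers with one-valued variables. This does not affect the selection from $\mathbb E$.

Among members of $\mathbb E$ with $p(a)=x$, the greatest value of $w_ih_i+w_jh_j$ is
$$w_i\eta(x)+w_j\eta(1/2-x),$$
attained by making $A$ and $B$ independent. Unless $w_i=w_j=0$, this is strictly concave on $[0,1/2]$, and $x_N$ is its unique maximiser. The maximiser is $1/2$ if $w_j=0$, and $0$ if $w_i=0$. If both weights are positive it is interior, and
$$\frac{w_i}{w_j}=\rho,\qquad\text{where }\rho=\frac{\eta'(1/2-x_N)}{\eta'(x_N)}.$$

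So if $x_N=1/2$, every weight but the first vanishes. If $x_N=0$, every weight but the last vanishes. Otherwise all weights are positive and $w_i/w_j=\rho$ whenever $i<j$. Taking $l=3$ gives $\rho^2=\rho$. Hence $\rho=1$, the weights are equal for every $l$, and $x_N=1/4$.

Finally, example (1) is regular, and in it each of $d_1+d_2$, $d_1$ and $d_2$ has a unique minimiser. These are the functions found in §3. ■

In case (ii) we have so far determined only the first layer. The weights say nothing about the rest. Moreover, fixing the first layer often forces some assignments to have probability zero, and the exchanges of Lemma 4.2 need not respect such zeros. We need exact exchanges, and case (ii) itself supplies the means of building them.

**Theorem 5.2** In case (ii), $N(\mathbb C,\pi)=S(\mathbb C,\pi)$ on every layered domain, for every prior and every $\mathbb C$, regular or not.

**Proof:** Let $p=N(\mathbb C,\pi)$ and $q=S(\mathbb C,\pi)$, and suppose they differ. Let $j$ be least such that $p_{\le j}\ne q_{\le j}$. By the definition of $S$,

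$$d(q_{\le j},\pi_{\le j})<d(p_{\le j},\pi_{\le j}). \tag{4}$$

Split each assignment into a *head* $y$, consisting of its first $j$ values, and a possibly empty *tail* $z$. Let $Y$ be the set of heads with $p(y)+q(y)>0$. For $0<\theta<1$ put $q^\theta=(1-\theta)p+\theta q\in\mathbb C$. We shall choose $\theta$ in Step 3.

*Step 1: a store of tails.* The *store* consists of a binary variable $T$ in layer $j$ and, for each $y\in Y$, two *cells of kind $y$*. Each cell is a copy of $A_{j+1},\ldots,A_l$, occupying those layers. In the prior of the store, $T$ is uniform, each cell of kind $y$ has distribution $\pi(\cdot|y)$, and all are independent. Define $\omega$ in the same way, with $q^\theta(\cdot|y)$ in place of $\pi(\cdot|y)$.

Any function $\omega'$ on the store with $\omega'(T=1)>1/2$ belongs to a polytope from which $N$ selects $\omega$. To see this, take the convex hull of $\omega$, $\omega'$ and a positive $\omega''$ with $\omega''(T=1)>1/2$. This polytope is regular. The first layer of the store is $T$, and $\omega$ is the only member of the polytope that gives $T$ its prior distribution. So (ii) forces the selection of $\omega$.

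Now stack a main copy of the chain, constrained by $\mathbb C$, one unconstrained spare copy, and the store. Put $\hat p=p\otimes\pi\otimes\omega$. It suffices to find

> (∗) a non-negative combination of displacements at $\hat p$ that has main marginal $q^\theta-p$ and strictly raises the probability of $T=1$.

For a small positive multiple $\delta$ of this combination is a convex combination of displacements. The main marginal of $\hat p+\delta$ lies in $\mathbb C$. Take $\omega'$ to be its store marginal, and constrain the store by the polytope just described. Then $N$ selects $\hat p$, while $\hat p+\delta$ satisfies all the constraints. This contradicts Lemma 4.1.

*Step 2: the exchanges.* Let $(y_k,t_k)$ and $(y'_k,t'_k)$, for $k=1,\ldots,n$, be two different sequences in $Y\times\{0,1\}$, such that $y_k$ and $y'_k$ agree in their first $j-1$ places. In the tree of $n$ copies of the stack, define two nodes of depth $j$:

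- at $x$, copy $k$ has main head $y_k$, spare head $y'_k$ and $T=t_k$;
- at $x'$, copy $k$ has main head $y'_k$, spare head $y_k$ and $T=t'_k$.

These are distinct children of the same node. Map the subtree below $x$ to the subtree below $x'$ by moving tails simultaneously, within each copy $k$, along the arrows

$$\text{main}\to\text{first cell of kind }y_k\to\text{spare},\qquad \text{spare}\to\text{second cell of kind }y'_k\to\text{main}.$$

Use the inverse map below $x'$ and the identity elsewhere.

This is a tree automorphism, since below depth $j$ it only permutes coordinates within layers. It preserves the prior, since heads merely trade places, $T$ has a uniform prior, and every tail stays with a head or cell of its own kind. So it is an exchange. In both directions, each main copy receives its tail from a cell whose kind is its new head.

Under $\hat p^{\otimes n}$ the two nodes have probabilities
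$$\alpha=2^{-n}\prod_kp(y_k)\pi(y'_k),\qquad \alpha'=2^{-n}\prod_kp(y'_k)\pi(y_k).$$
Writing $\mathbf 1$ for a point mass, put
$$e=\frac{\alpha-\alpha'}{n}\sum_k\big(\mathbf 1_{(y'_k,t'_k)}-\mathbf 1_{(y_k,t_k)}\big),\qquad m=\frac1n\sum_k\big(\alpha\mathbf 1_{y_k}+\alpha'\mathbf 1_{y'_k}\big).$$
The displacement has marginal $e$ on the main head and $T$. Let $e(y)=e(y,0)+e(y,1)$. At head $y$, the main copy loses mass $m(y)$ with tails distributed by $p(\cdot|y)$, and gains mass $m(y)+e(y)$ with tails distributed by $q^\theta(\cdot|y)$. So the main marginal of the displacement is

$$e(y)\,q^\theta(z|y)+m(y)\big(q^\theta(z|y)-p(z|y)\big). \tag{5}$$

Here $m(y)=0$ whenever $p(y)=0$, and the second term is then read as zero. Expression (5) is linear in $(e,m)$, and neither $e$ nor $m$ depends on $\theta$.

*Step 3: the combination.* On pairs $(y,t)$ define
$$P(y,t)=p(y)/2,\qquad \Pi(y,t)=\pi(y)/2,\qquad Q(y,t)=\tfrac12\big(p(y)+q(y)\big)\beta(t).$$
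By (4) and convexity, we can choose a positive distribution $\beta$ with $\beta(1)>1/2$ such that $d(Q,\Pi)<d(P,\Pi)$.

Let $\mathbb L$ be the space of real vectors on $Y\times\{0,1\}$ whose marginal on the first $j-1$ variables vanishes. (For $j=1$, their sum vanishes.) Consider those $g\in\mathbb L$ that are positive wherever $P$ is zero and satisfy

$$\sum_{y,t}g(y,t)\log\frac{P(y,t)}{\Pi(y,t)}<0, \tag{6}$$

with $\log0=-\infty$. They form an open cone in $\mathbb L$. This cone contains $Q-P$, for which the sum in (6) is $d(Q,\Pi)-d(Q,P)-d(P,\Pi)$. Since $\mathbb L$ is defined by integer equations, $Q-P$ is a positive combination of integer vectors in the cone.

Take such an integer vector $g$. List its negative part, with multiplicities, as $(y_k,t_k)$, and its positive part as $(y'_k,t'_k)$. As $g\in\mathbb L$, the lists can be matched so that paired heads agree in their first $j-1$ places. By (6), the exchange of Step 2 has $\alpha>\alpha'$. So its vector $e$ is a positive multiple of $g$.

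Hence some non-negative combination of these exchanges has $e=2(Q-P)$, and so $e(y)=q(y)-p(y)$. Let $m_0$ be its vector $m$. Choose $\theta$ so small that $\theta m_0(y)\le p(y)$ for all $y$, and multiply the combination by $\theta$.

Finally, for each $y$ with $p(y)>0$, apply Step 2 to the one-term sequences $(y,0)$ and $(y,1)$. This gives $e=0$ and $m=p(y)\pi(y)\mathbf 1_y$. By adding non-negative multiples of these displacements we can arrange that $m(y)=p(y)$ for all $y$. Then (5) becomes
$$\big(q^\theta(y)-p(y)\big)q^\theta(z|y)+p(y)\big(q^\theta(z|y)-p(z|y)\big)=q^\theta(yz)-p(yz).$$
The probability of $T=1$ rises by $2\theta(\beta(1)-1/2)>0$. This establishes (∗). ■

**Theorem 5.3**

- (a) If an admissible rule gives $p(a)=1/2$ in example (1) with a uniform prior, then it is $S$ on all layered domains.
- (b) On layered domains, the admissible rules that satisfy Continuity are exactly $M$ and $S$.

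**Proof:** Part (a) follows from Theorems 5.1 and 5.2.

For (b), both $M$ and $S$ qualify by Proposition 3.1. Conversely, let $N$ be admissible and continuous. In case (ii), $N=S$.

In case (i), relax each inequality defining $\mathbb C$ by $\epsilon>0$. The resulting polytope is regular, so $N$ and $M$ agree on it. Letting $\epsilon\to0$ gives $N=M$.

To exclude case (iii), take binary $A<B$, the uniform prior, and the constraints $p(ab)=c_1$, $p(\neg a\,b)=c_2$. For small positive $c_1,c_2$ these are regular. They fix $p(b)$, so $d_2$ is minimised just when $A$ and $B$ are independent. Thus $N$ gives $p(a)=c_1/(c_1+c_2)$. This has no limit as $(c_1,c_2)\to(0,0)$, although the constraints are consistent there. So Continuity fails. ■

Without Continuity, the restriction to regular polytopes in case (i) is needed. Call a partial assignment *possible* if some member of $\mathbb C$ gives it positive probability. Form a new prior by conditioning each $\pi(\cdot|v_{<i})$ on the possible continuations, and minimise cross entropy from it. The minimiser gives positive probability to every possible assignment, so this rule is obstinate. The other three principles hold because the new prior respects renamings and products, and equals $\pi$ when $\mathbb C$ is regular. The rule agrees with $M$ on regular polytopes. But unlike $M$, it never changes the distribution of $A$ in response to $p(b)=1$.

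## 6 Irrelevance and Intervention

One judgement about one example now yields both the irrelevance of effects to their causes and the standard formula for interventions.

**Theorem 6.1** Let $N$ be an admissible rule that gives $p(a)=1/2$ in example (1) with a uniform prior, and let $V$ be layered.

(a) If $U$ is the union of the first $i$ layers, then
$$N(\mathbb C,\pi)_{\restriction U}=N(\mathbb C_{\restriction U},\pi_{\restriction U}),$$
where $\mathbb C_{\restriction U}$ is the set of marginals on $U$ of members of $\mathbb C$.

(b) Suppose $\pi$ satisfies the causal Markov condition $\pi(v)=\prod_{A\in V}\pi(a^v|c_A^v)$, where $a^v$ and $c_A^v$ are the values that $v$ gives to $A$ and to its causes. Let $u@U$, for any $U\subseteq V$. Under the constraint $p(u)=1$, the rule selects
$$p(v)=\prod_{A\notin U}\pi(a^v|c_A^v)$$
for $v$ consistent with $u$, and $p(v)=0$ otherwise.

**Proof:** By Theorem 5.3, $N=S$. The first $i$ stages of $S$ depend only on $\mathbb C_{\restriction U}$ and $\pi_{\restriction U}$, which proves (a).

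For (b), any mechanism for layer $i$ that gives the members of $U\cap V_i$ their prescribed values can be extended to later layers so as to satisfy the constraint. Among these mechanisms, $d_i$ is minimised by conditioning $\pi(\cdot|v_{<i})$ on those values. The variables of the layer are independent given $v_{<i}$, so this leaves the other factors unchanged. ■

Part (a) yields the irrelevance conditions of [Williamson 2002] for initial sets of layers. Suppose the function selected from the constraints on $U$ alone can be extended so as to satisfy all the constraints. Then it lies in $\mathbb C_{\restriction U}$, and by Obstinacy it is selected from $\mathbb C_{\restriction U}$. So it is the marginal of the function selected on $V$.

Part (b) is the formula for $do(u)$ in [Pearl 2000]. Under the same constraint, $M$ selects $\pi(\cdot|u)$ ([Williams 1980]). So the two rules of Theorem 5.3(b) extend, respectively, observing that $u$ holds and making it hold. The four principles and Continuity mention neither operation, yet on layered domains they permit these two and no compromise between them.

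## 7 General Causal Orders

Most causal orders are not layered. One would like to extend $S$ to them, or failing that to find some other admissible rule that meets Pearl's objection. Neither can be done.

**Theorem 7.1** Let $N$ be an admissible rule that is defined on at least one non-layered order. Then on layered domains $N$ agrees with $M$ for all regular $\mathbb C$, and for all $\mathbb C$ if $N$ satisfies Continuity. In particular, $N$ does not give $p(a)=1/2$ in example (1) with a uniform prior.

**Proof:** The rule is defined on three binary variables ordered as in (2). Take the uniform prior and the constraint
$$p(a)+p(b)+p(c)=3/4.$$
Let the selected function give $a,b,c$ the probabilities $x,y,z$.

Add the constraint $p(b)=y$. By Obstinacy the selection is unchanged. The knowledge now splits into $p(b)=y$ on $\{B\}$ and $p(a)+p(c)=x+z$ on $\{A,C\}$. By Independence, the marginal on $\{A,C\}$ is the function selected from the latter constraint alone. As $A$ and $C$ are unrelated, that problem is symmetric in them. Renaming gives $x=z$.

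Adding $p(a)=x$ instead gives $y=z$ in the same way. Hence $x=y=z=1/4$.

Now add $p(c)=1/4$ to the original constraint. By Obstinacy and Independence, the marginal on $\{A,B\}$ is the function selected from $\mathbb E$. So $x_N=1/4$, and $N$ falls under case (i) of Theorem 5.1. The statement under Continuity follows from Theorem 5.3(b). ■

The principles themselves are consistent on all orders, since $M$ ignores the order and satisfies them. It is Pearl's requirement that cannot be added.

An agent who wants to meet that requirement must therefore pay for it. She may supply a layering as further knowledge, for instance by dating her variables, and apply $S$ to that. Or she may give up a principle.

For example, she could layer the variables by the length of their longest chain of causes and then apply $S$. This preserves Inertia, Renaming and Obstinacy, but not Independence. For unrelated $B$ and $C$ with $p(b)+p(c)=1/2$ and a uniform prior, she gives each probability $1/4$. If she then merely mentions a cause of $B$, even one with a single possible value, she gives them $0$ and $1/2$.

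## 8 Concluding Remarks

Given the four principles, sequential maximisation is the only reply to Pearl's objection on layered orders, and there is no reply that extends beyond them.

The closest earlier work is of three kinds. First, [Lukasiewicz 2000], [Williamson 2002] and [Sun et al. 2006] propose sequential methods. [Janzing 2021] derives one from a causal principle of insufficient reason, and discusses the difficulty of extending it to arbitrary graphs. These accounts build the precedence of causes into a general postulate. Here the principles allow ordinary maximisation too, and a single example decides the matter. I know of no earlier classification of causal rules, or impossibility theorem, of the present kind.

Second, [Shore & Johnson 1980], [Paris & Vencovská 1990] and [Csiszár 1991] characterise the ordinary rule when there is no causal knowledge. Our principles come from that tradition, and Independence combines two of the conditions of Paris and Vencovská. We do not use their relativisation principle or the corresponding subset and locality axioms. Theorem 5.3(a) and the impossibility in Theorem 7.1 use no continuity assumption either.

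Third, the method has precedents. Permuting many copies of a system in order to force an exponential form is the idea of complete passivity in statistical mechanics ([Pusz & Woronowicz 1978], [Lenard 1978]). The type-preserving use of spare copies follows the treatment of heat baths in [Janzing et al. 2000] and [Brandão et al. 2013]. The combination of symmetry with obstinacy goes back to [Nash 1950]. What is added here is the analysis of permutations that respect a causal order, and the exact exchanges of Theorem 5.2.

Some questions remain. We have not classified all the discontinuous rules in cases (i) and (iii). Theorem 7.1 determines what a generally applicable rule does on layered domains, but not whether it must agree with $M$ on the non-layered domains themselves. Finally, the proofs apply the principles to arbitrarily large finite domains, and it would be interesting to know how much freedom remains when the domain size is bounded.
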